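\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb}
\usepackage[fleqn]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{Proof}
\newdefinition{algo}{Algorithm}
\newdefinition{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\nr}[1]{\left\|{#1}\right\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{The systems solved exactly by the Newton-Anderson method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Newton-Anderson method of depth $m$ is known to solve $[(Ax-b)_i]^{p_i}=0$ at step $m+1$ when the exponents take $m$ distinct values. This paper determines which maps $F$ can replace the componentwise power. Let $F$ be entire, with an isolated complex zero at the origin and a Newton map that is somewhere locally invertible. Then $F(Ax-b)=0$ is solved within $m+1$ steps, for a set of $(A,b)$ of positive measure, if and only if $F$ is weighted homogeneous with at most $m$ distinct exponents. For pairwise coprime exponents the known example is the only one. The result extends to systems containing linear equations, and it identifies the leading terms at a degenerate root for which the first steps of the method reduce the error quadratically.
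\end{abstract}

\begin{keyword}
Anderson acceleration \sep Newton iteration \sep degenerate problems \sep finite termination \sep weighted homogeneous systems
\MSC[2010]{65B05, 65H10}
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This paper describes the nonlinear systems on which the Newton-Anderson method, that is, Anderson acceleration \cite{Anderson65} of Newton's iteration, returns the exact solution before it discards any of its history. The motivation comes from the benchmarking study of Pollock and Schwartz \cite{PS20}. Their problem D3,
\begin{align}\label{eqn:D3}
f_i(x)=[(Ax-b)_i]^{p_i},\quad 1\le i\le n,\qquad x_0=0,
\end{align}
was constructed so that depth $m$ lands on the solution at step $m+1$ when the exponents take $m$ distinct values. This property is also stated in \cite{Pollock19}. The same study records that depth one solves the Powell singular function to rounding error in three steps, and it leaves open which problems profit from a greater depth. An exact version of that question is considered here. Which maps $F$ can replace the componentwise power in \eqref{eqn:D3}, so that $F(Ax-b)=0$ is still solved within $m+1$ steps?

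The answer, given in Theorem \ref{thm:main}, is that under the assumptions of subsection \ref{subsec:setting} there must be linear coordinates $t_i$ and positive integers $p_i$, with at most $m$ distinct values, such that every monomial $t_1^{a_1}\cdots t_n^{a_n}$ of $F$ satisfies $\sum a_i/p_i=1$. If a Newton step confines the iterates to a proper subspace, as it does for linear equations, the condition is needed only on that subspace and one more step is taken.

The sufficiency of this condition is not deep. By Euler's identity the Newton map is then linear, and Anderson acceleration terminates on linear problems through its relation to GMRES, as shown by Walker and Ni \cite{WaNi11} and Potra and Engler \cite{PoEn13}. The contribution here is the converse. Its difficulty is that a Newton map need not be continuous at a degenerate root, and so cannot be expanded there. In fact, when the root is not isolated, there are nonlinear Newton maps on which the method terminates (Section \ref{sec:examples}).

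No such converse appears to be known. The later theory of Newton-Anderson at singular points \cite{DaPo23,DPR24,Dallas25} concerns one-step estimates and local convergence with safeguarding. Recent results on Anderson acceleration itself \cite{LeZh26,QLD26} concern convergence and rates for contractions. Closer in spirit are the study of the kernel of an extrapolation method \cite{BRS18}, which describes sequences rather than maps, and the method of Jacobson and Oksman \cite{JaOk72}, which is designed to terminate on homogeneous objective functions.

The classification is proved in Section \ref{sec:thy} and is applied in Section \ref{sec:pert} to systems with higher order terms. Section \ref{sec:examples} contains examples, including two that mark the limits of the theorem. The method is stated next, in a form equivalent to Algorithm 3 of \cite{PS20}. The norm is Euclidean.

\begin{algo}[Newton-Anderson($m$)]\label{alg:NA}
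Set $\beta\in(0,1]$ and $m\ge1$. Choose $x_0$.
\\ \noindent For $k=0,1,\ldots$, set $m_k=\min\{k,m\}$
\\ \indent Compute $w_{k+1}=-[f'(x_k)]^{-1}f(x_k)$
\\ \indent Find $\alpha_{k-m_k},\ldots,\alpha_k$, with sum one, that minimize $\|\sum_j\alpha_jw_{j+1}\|$
\\ \indent Set $x_{k+1}=\sum_j\alpha_j(x_j+\beta w_{j+1})$
\end{algo}

The iterate $x_{k+1}$ is regarded as defined when $f'(x_k)$ is invertible and the minimizer is unique, that is, when the stored update steps are affinely independent. A run \emph{reaches} $x^\ast$ at step $K$ if $x_1,\ldots,x_K$ are defined and $x_K=x^\ast$. Arithmetic is exact throughout.

\subsection{Setting}
\label{subsec:setting}

Let $F:\C^n\to\C^n$ be entire and real on $\R^n$, with $F(0)=0$ and $J=\det F'\not\equiv0$. A point is \emph{regular} if $J$ does not vanish there. At regular points set
\[
v(y)=[F'(y)]^{-1}F(y),\qquad g(y)=y-\beta v(y).
\]
Algorithm \ref{alg:NA} is applied to $f(x)=F(Ax-b)$ from $x_0=0$, with $A$ real and invertible, and $x^\ast=A^{-1}b$. In terms of $y_k=Ax_k-b$ and $u_k=v(y_k)$, it reads
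\begin{align}\label{eqn:run}
y_{k+1}=\sum_j\alpha_jg(y_j),\quad\text{where $\alpha$ minimizes }\Big(\sum_j\alpha_ju_j\Big)^TW\Big(\sum_j\alpha_ju_j\Big),\qquad W=(AA^T)^{-1}.
\end{align}
The pair $(W,y_0)$ is called the \emph{data} of the run. The map $(A,b)\mapsto(W,y_0)$ is a submersion onto the set of pairs with $W$ positive definite, so null sets of data correspond to null sets of $(A,b)$.

Let $V\subset\R^n$ be the affine hull of the values of $g$ at real regular points. It contains $y_k$ for all $k\ge1$.

\begin{assumption}\label{assume}
(a) $F$ does not vanish identically on any complex line through the origin.
(b) There is a real regular point $y$ such that $g(y)$ is regular and $g'(y)$ has rank $\dim V\ge1$.
\end{assumption}

Part (a) holds if the origin is an isolated complex zero. Part (b) holds with $V=\R^n$ for all but at most $n$ values of $\beta$, since $\det(I-\beta v'(y))$ is a nonzero polynomial in $\beta$. Proper subspaces $V$ are allowed in order to include linear equations when $\beta=1$. By analyticity, if (b) holds at one point, it holds on an open set of full measure.

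The map $F$ is called \emph{weighted homogeneous} on a linear subspace $V$, with positive integer \emph{exponents} $p_1,\ldots,p_d$, if $V$ has linear coordinates $t_1,\ldots,t_d$ in which every Taylor monomial $t_1^{a_1}\cdots t_d^{a_d}$ of every component of $F|_V$ satisfies
\begin{align}\label{eqn:wh}
a_1/p_1+\cdots+a_d/p_d=1.
\end{align}
Equivalently, $F'(y)Ly=F(y)$ on $V$, where $L=\diag(1/p_i)$. In particular $F|_V$ is a polynomial.

If $E$ is an affine subspace containing a regular point and $L$ is an affine map, ``$v=L$ on $E$'' means equality at all regular points of $E$. Since $Jv$ is entire, this follows from equality on any nonempty relatively open set of regular points of $E$.

\section{Termination theory}
\label{sec:thy}

The first lemma shows that varying $W$ moves the newest iterate freely, and the second gives termination when $v$ is linear on a suitable subspace. The next three establish the converse by enlarging, in stages, the set on which $v$ is known to be linear. Lemmas \ref{lem:free}--\ref{lem:sub} use no property of $F$ other than that $J$ and $Jv$ are entire.

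For $k\le m$ no history has been discarded, and induction on \eqref{eqn:run} gives
\begin{align}\label{eqn:tri}
g(y_k)-y_0\in-\beta u_k+\spn\{u_j\}_{j<k},\qquad
y_{k+1}-y_0\in-\beta\alpha_ku_k+\spn\{u_j\}_{j<k}.
\end{align}
Here $\alpha_k$ is the last coefficient of the step that produces $y_{k+1}$. If $\alpha_k=0$, the minimizer is that of the previous step, and $y_{k+1}=y_k$. Set
\[
H_k=\aff\{g(y_0),\ldots,g(y_k)\}.
\]
If $u_0,\ldots,u_k$ are linearly independent, then \eqref{eqn:tri} shows that $\dim H_k=k$ and $y_0\notin H_k$.

\begin{lem}[Freedom of the coefficients]\label{lem:free}
Let $1\le k\le m$, and suppose $u_0,\ldots,u_k$ are defined and linearly independent. Consider changes of $W$ that leave $y_0,\ldots,y_k$ fixed. An arbitrarily small change of this kind makes $\alpha_k\ne0$. If $\alpha_k\ne0$, arbitrarily small changes of this kind move $y_{k+1}$ over a neighborhood in $H_k$.
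\end{lem}

The inner product has also been used as a free parameter in \cite{LeZh26}, for the comparison of rates.

\begin{pf}
Write the Gram matrix of $u_0,\ldots,u_k$ with respect to $W$ as $\left(\begin{smallmatrix}G&c\\c^T&d\end{smallmatrix}\right)$, where $d$ is a scalar. The iterates $y_1,\ldots,y_k$ depend only on $G$. By linear independence, any small change of $(c,d)$ with $G$ fixed is produced by a small change of $W$. The minimizer $\alpha=(\alpha',\alpha_k)$ is characterized, among vectors with sum one, by the existence of $\lambda$ with
\[
G\alpha'+\alpha_kc=\lambda\mathbf 1,\qquad c^T\alpha'+\alpha_kd=\lambda.
\]
If $\alpha_k=0$, the first equation determines $\alpha'\neq0$ and $\lambda$ from $G$ alone, and a small change of $c$ violates the second. If $\alpha_k\ne0$, keep $\lambda$ fixed and solve the equations for $c$ and $d$ as continuous functions of $\alpha$. Every nearby $\alpha$ with sum one is then attained.
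\end{pf}

\begin{lem}[Termination on a linear piece]\label{lem:lin}
Let $S$ be a subspace of dimension $r$, let $L:S\to S$ be linear and invertible with cyclic vector $y_0$, and set $M=I-\beta L$. Suppose that $y_0$ and $My_0\ne0$ are regular, that $v(y_0)=Ly_0$, and that $v=L$ on $MS$. If $m\ge r$, or if $m=r-1$ and $M$ is singular, then for almost every $W$ the run from $y_0$ first reaches $0$ at step $r+1$.
\end{lem}

This is the Krylov space argument of \cite{WaNi11,PoEn13}, with a check that the iterates are regular.

\begin{pf}
While the iterates are regular, $y_j\in MS$ for $j\ge1$ and $u_j=Ly_j$, so they are rational functions of $W$. The claim is that, for $k\le r$ and almost every $W$, the iterates $y_0,\ldots,y_k$ are defined, regular and nonzero, with
\[
y_j=P_j(L)y_0,\qquad P_j(0)=1,\qquad\deg P_j=j.
\]
This holds for $k=1$. If it holds for some $k<r$, then $u_0,\ldots,u_k$ are independent, so $y_{k+1}$ is defined, and $P_{k+1}(\lambda)=(1-\beta\lambda)\sum_j\alpha_jP_j(\lambda)$. Since $y_1\in H_k$, the regular nonzero points are dense in $H_k$. By Lemma \ref{lem:free}, $\alpha_kJ(y_{k+1})\,y_{k+1}\ne0$ for some $W$. This expression is holomorphic off an algebraic hypersurface in the space of complex symmetric matrices, so it is nonzero for almost every real $W$. The claim follows.

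Consequently $y_0,\ldots,y_r$ are affinely independent, and their affine hull is $S$. If $M$ is singular, the affine hull of $y_1,\ldots,y_r$ is $MS$. In either case the next minimization has a unique solution, for which $\sum\alpha_jy_j=0$. Hence $y_{r+1}=M\sum\alpha_jy_j=0$.
\end{pf}

\begin{lem}[Linearity on an affine subspace]\label{lem:aff}
Let Assumption \ref{assume}(b) hold, and suppose the run reaches $0$ within $m+1$ steps for a set of data of positive measure. Then $V$ is a linear subspace, and there are an integer $r\ge1$ and a nonempty open set $\mathcal O$ of data on which the following holds. The iterates $y_0,\ldots,y_r$ are regular, and $y_0,\ldots,y_{r-1}$ are a basis of $S=\spn\{u_0,\ldots,u_{r-1}\}$. The linear map $L:S\to S$ given by $Ly_j=u_j$, $j<r$, is invertible with cyclic vector $y_0$, and
\begin{align}\label{eqn:H}
v=L\quad\text{on}\quad H_{r-1}=y_1+\spn\{Ly_1,\ldots,L^{r-1}y_1\}.
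\end{align}
\end{lem}

\begin{pf}
Each iterate is a real analytic function on the open set of data where it is defined. Hence, for some $K\le m+1$, $y_K=0$ on a nonempty open set $\mathcal O$. In particular $0\in V$. As $g$ is not constant, $\mathcal O$ may be shrunk so that $y_1\ne0$. Then $K\ge2$, and $u_0\ne0$ because $y_2$ is defined.

Let $r\le K$ be the largest integer such that $u_0,\ldots,u_{r-1}$ are independent for some data in $\mathcal O$, and shrink $\mathcal O$ so that they always are. The last coefficient of the step producing $y_{k+1}$ is nonzero for $k<r-1$, since otherwise $u_{k+1}=u_k$. By Lemma \ref{lem:free}, a further shrinking makes it nonzero for $k=r-1$. If $r=K$, the same lemma moves $y_K$ over an open subset of $H_{K-1}$, which contradicts $y_K=0$. Therefore $r<K$, the iterate $y_r$ is regular, and $u_r\in S$.

The vectors $u_0,\ldots,u_r$ are affinely independent in $S$, so the coefficients that produce $y_{r+1}$ satisfy $\sum_{j\le r}\alpha_ju_j=0$, with $\alpha_r\ne0$. Padded with zeros, they solve all later minimizations up to step $K$. Thus $y_{r+1}=y_K=0$, and
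\begin{align}\label{eqn:dep}
\sum_{j\le r}\alpha_ju_j=0,\qquad\sum_{j\le r}\alpha_jy_j=0.
\end{align}
By \eqref{eqn:tri}, the points $y_0,\ldots,y_r$ are affinely independent in $y_0+S$, and \eqref{eqn:dep} shows that $y_0+S=S$. Define $T:S\to S$ by $Tu_j=y_j$ for $j<r$. Then \eqref{eqn:dep} gives $Tu_r=y_r$, so $T$ is onto. Its inverse is $L$, and $v(y_r)=Ly_r$.

For $r\ge2$, vary $W$ as in Lemma \ref{lem:free} with $k=r-1$, keeping the data in $\mathcal O$. This leaves $L$ unchanged and moves $y_r$ over an open subset of $H_{r-1}$, so $v=L$ on $H_{r-1}$. For $r=1$ this was just shown, as $H_0=\{y_1\}$.

Finally, $y_j=P_j(L)y_0$ for $j<r$, with $P_j(0)=1$ and $\deg P_j\le j$. These vectors are a basis, so $y_0$ is cyclic and their affine hull is $y_0+\spn\{Ly_0,\ldots,L^{r-1}y_0\}$. Applying $I-\beta L$ gives the formula in \eqref{eqn:H}.
\end{pf}

The set $H_{r-1}$ is a hyperplane of $S$. The next lemma fills in the remaining direction, by recognizing these hyperplanes as the osculating hyperplanes of the integral curves of $v$.

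\begin{lem}[Linearity on subspaces]\label{lem:sub}
Under the hypotheses of Lemma \ref{lem:aff}, there is a nonempty relatively open set $U\subset V$ of regular points such that each $z\in U$ lies in a linear subspace $S_z\subset V$ on which $v=L_z$, for some linear map $L_z:S_z\to S_z$.
\end{lem}

\begin{pf}
Fix $W$, and let $y_0$ range over a small ball on which $(W,y_0)\in\mathcal O$ and $g'$ has rank $\dim V$. The points $z=y_1$ then fill a relatively open set $U\subset V$. Let $M=I-\beta L$, so that $H_{r-1}=M\aff\{y_0,\ldots,y_{r-1}\}\subset V$. Since $\det M$ is continuous in $y_0$, it may be assumed to vanish either everywhere or nowhere on the ball.

If $M$ is singular, comparing dimensions gives $H_{r-1}=MS$. This subspace is invariant under $L$ and serves as $S_z$.

Suppose $M$ is invertible. Then $H_{r-1}$ spans $S$, so $y_0\in V$ throughout the ball, and $V=\R^n$. Shrink the ball so that $g$ is injective on it, and write $S_z$, $L_z$, $H_z$ for $S$, $L$, $H_{r-1}$. The vector $z=My_0$ is cyclic for $L_z$. It remains to show that $v=L_z$ on $S_z$.

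\emph{Case $r=1$.} Here $g(\lambda y_0)=\mu(\lambda)\lambda y_0$ for real $\lambda$ near $1$, and hence identically, with $\mu$ meromorphic on $\C$. The relations $y_1=My_0$ and $g(y_1)=My_1$, for the starting points $\lambda y_0$, give $\mu(\lambda\mu(\lambda))=\mu(\lambda)$. This identity extends to all $\lambda$ that are not poles of $\mu$. If $\mu$ were not constant, there would be $\lambda\ne0$ with $0<|\mu(\lambda)|<1$. Then $\mu$ would take a single value at all the points $\lambda\mu(\lambda)^k$, which accumulate at $0$. So $\mu$ is constant, as required.

\emph{Case $r\ge2$.} Define vector fields by $v_0(z)=z$, $v_1=v$, and $v_{j+1}=v'v_j$ for $j\ge1$. Differentiating \eqref{eqn:H} along $H_z$ shows, for $z\in U$, that
\[
v_j(z)=L_z^jz\quad(0\le j\le r),\qquad v''(z)[v_i,v_j]=0\quad(1\le i,j\le r-1).
\]
Let $z(\tau)\in U$ solve $\dot z=v(z)$. Its derivatives satisfy $z^{(j)}=v_j(z)$ for $0\le j\le r$. This is immediate for $j\le2$, and for $2\le j\le r-1$ it follows inductively from
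\[
z^{(j+1)}=\frac{d}{d\tau}\big(v'v_{j-1}\big)=v''[v_1,v_{j-1}]+v'z^{(j)}=v_{j+1}.
\]
Thus $z,\ldots,z^{(r-1)}$ and $z^{(1)},\ldots,z^{(r)}$ are both bases of $S_{z(\tau)}$. The derivatives of the first basis lie in its span, so $S_{z(\tau)}=S$ does not depend on $\tau$. For small $\tau$ and $\sigma\in\R^{r-1}$, set
\[
Y(\tau,\sigma)=z(\tau)+\sum_{j=1}^{r-1}\sigma_jz^{(j)}(\tau)\in H_{z(\tau)}.
\]
Then \eqref{eqn:H} becomes $v(Y)=\partial_\tau Y$. Differentiating in $\sigma_j$ gives $v'(Y)z^{(j)}=z^{(j+1)}$ for $1\le j\le r-1$. Differentiating in $\tau$, and cancelling terms by these relations, leaves
\[
\sigma_{r-1}\big(v'(Y)z^{(r)}-z^{(r+1)}\big)=0.
\]
By continuity, $v'(Y)z^{(j)}=z^{(j+1)}$ for all $1\le j\le r$ and all small $\sigma$. The restriction $v'(Y)|_S$ is therefore independent of $\sigma$. At $\sigma=0$ one has $\partial_\tau Y=\partial_{\sigma_1}Y$, so it is independent of $\tau$ as well.

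Where $\sigma_{r-1}\ne0$, the partial derivatives of $Y$ span $S$. Hence $v$ agrees with an affine map on an open subset of $S$, and so on $S$. This affine map equals $L_z$ on the hyperplane $H_z$ and at the point $y_0\notin H_z$, so it is $L_z$.
\end{pf}

The maps $L_z$ need not be restrictions of a single linear map. Assumption \ref{assume}(a) forces them to be.

\begin{lem}[Removal of the poles]\label{lem:glue}
If Assumption \ref{assume}(a) and the conclusion of Lemma \ref{lem:sub} hold, then $F$ is weighted homogeneous on $V$.
\end{lem}

Deducing weighted homogeneity from an Euler identity is a classical theme, see \cite{Saito71}. The point here is that $v$ may a priori have poles. They are removed by Riemann's extension theorem \cite{GuRo65}: a function that is holomorphic off the zero set of a nonzero entire function, and locally bounded near that set, extends holomorphically across it.

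\begin{pf}
Let $F_{[k]}$ be the part of $F$ that is homogeneous of degree $k$. By Assumption \ref{assume}(a) and compactness of the unit sphere, there is $N$ such that $h=(F_{[1]},\ldots,F_{[N]})$ vanishes in $\C^n$ only at $0$. By homogeneity, $\nr{h(y)}\ge c\nr y$ for $\nr y\ge1$, with $c>0$. Thus $h$ is bounded only on bounded sets.

Suppose $v=L$ on a subspace $S$, where $L:S\to S$ is linear. Then $F'(y)Ly=F(y)$ on the complexification $S_\C$. Comparing homogeneous parts gives $h'(y)Ly=h(y)$, so
\begin{align}\label{eqn:flow}
h(e^{\tau L}y)=e^\tau h(y),\qquad y\in S_\C,\quad\tau\in\C.
\end{align}
For imaginary $\tau$ the orbits of $e^{\tau L}$ are therefore bounded, so $L$ is diagonalizable with real eigenvalues. If $La=\omega a$ with $a\ne0$, choose $k\le N$ with $F_{[k]}(a)\ne0$. Euler's identity gives $k\omega=1$. Hence the spectrum of $L$ lies in $\{1,1/2,\ldots,1/N\}$.

Define $D_0(z)=z$ and $D_{j+1}=D_j'v$. These fields are holomorphic at all regular points. For $z\in U$, the integral curve of $v$ through $z$ is $e^{\tau L_z}z$, so $D_j(z)=L_z^jz$. Let $\ell_1,\ldots,\ell_N$ be the Lagrange polynomials for the nodes $1,\ldots,1/N$, and let $\pi_p$ be obtained from $\ell_p$ by replacing each $j$th power with $D_j$. Then $\pi_p(z)=\ell_p(L_z)z$ on $U$, and
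\[
\Phi_\tau=\sum_{p=1}^Ne^{\tau/p}\pi_p\quad\text{satisfies}\quad\Phi_\tau(z)=e^{\tau L_z}z,\quad z\in U.
\]
By \eqref{eqn:flow}, $h\circ\Phi_\tau=e^\tau h$ on $U$. The regular points of $V_\C$ form a connected set, so this identity holds on all of them. It follows that $\Phi_\tau$ is locally bounded, and so extends holomorphically to $V_\C$. Taking $\tau=0,\ldots,N-1$ and inverting a Vandermonde matrix shows that each $\pi_p$ extends. Hence so does $v=\sum_p\pi_p/p$.

Since $v$ is linear on the line through each $z\in U$, the identity $v'(z)z=v(z)$ holds on $U$, and therefore on $V_\C$. An entire map with this property is linear. Thus $v=L$ on $V$ for a linear map $L$, which preserves $V$ because $v(U)\subset V$. The second paragraph of the proof, with $S=V$, gives coordinates in which $L=\diag(1/p_i)$ with positive integers $p_i$. The identity $F'(y)Ly=F(y)$ is then \eqref{eqn:wh}.
\end{pf}

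When $F$ is weighted homogeneous on $V$, let $s$ be the number of distinct exponents, and set
\begin{align}\label{eqn:r}
r=s\quad\text{if }V=\R^n,\qquad r=s+1\quad\text{otherwise}.
\end{align}

\begin{thm}[Systems solved exactly]\label{thm:main}
Let Assumption \ref{assume} hold, and let $m\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] Newton-Anderson($m$) for $F(Ax-b)=0$ reaches $x^\ast$ within $m+1$ steps, for a set of $(A,b)$ of positive measure.
\item[(ii)] It does so for almost every $(A,b)$.
\item[(iii)] $V$ is a linear subspace, $F$ is weighted homogeneous on $V$, and $r\le m$.
\end{enumerate}
Moreover, if $F$ is weighted homogeneous on $V$, then for every depth $m\ge s$ and almost every $(A,b)$, the solution is first reached at step $r+1$.
\end{thm}

\begin{pf}
The last statement is proved first. Here $v=L$ on $V$, with $L=\diag(1/p_i)$. By Assumption \ref{assume}(b), $g$ is almost everywhere a submersion into $V$. So for almost every $y_0$, both $y_0$ and $y_1$ are regular, and $y_1$ has a nonzero component in each eigenspace of $L$. Then $\mathcal K=\spn\{L^jy_1\}_{j\ge0}$ has dimension $s$.

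If $V=\R^n$, then $y_1=(I-\beta L)y_0$, so $y_0$ is a cyclic vector in $\mathcal K$. Lemma \ref{lem:lin} applies with $S=\mathcal K$. Otherwise $y_0\notin V$ almost everywhere. Take $S=\mathcal K\oplus\R y_0$, and extend $L$ by $Ly_0=(y_0-y_1)/\beta=v(y_0)$. The extension is invertible, $y_0$ is cyclic, and $(I-\beta L)S=\mathcal K$, so Lemma \ref{lem:lin} applies with $\dim S=s+1$. Fubini's theorem completes the proof of the last statement.

This shows that (iii) implies (ii), and (ii) clearly implies (i). If (i) holds, Lemmas \ref{lem:aff}--\ref{lem:glue} show that $V$ is a linear subspace on which $F$ is weighted homogeneous. If $m<r$, the runs of depths $m$ and $r$ agree through step $m+1\le r$, which contradicts the last statement. So (iii) holds.
\end{pf}

\begin{cor}[Two special cases]\label{cor:special}
Let Assumption \ref{assume} hold with $V=\R^n$.
\begin{enumerate}
\item[(a)] If (i) holds and the exponents are pairwise coprime, then $F(t)=C(t_1^{p_1},\ldots,t_n^{p_n})^T$ in suitable linear coordinates, with $C$ invertible.
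\item[(b)] If Newton-Anderson(1) reaches $x^\ast$ at step $2$ for a single matrix $A$ and a set of $b$ of positive measure, then all components of $F$ are homogeneous of the same degree.
\end{enumerate}
\end{cor}

Since Newton steps do not depend on $C$, part (a) says that \eqref{eqn:D3} is then the only example.

\begin{pf}
(a) Clearing denominators in \eqref{eqn:wh} shows that $p_i$ divides $a_i$ for each $i$. So only the monomials $t_i^{p_i}$ occur, and $C$ is invertible because $J\not\equiv0$.

(b) For an open set of nonzero points $y_1$, the origin is an affine combination of $y_1$ and $g(y_1)$. Hence $v(y)$ is parallel to $y$ on an open set, and so everywhere. Each run then stays on a line and does not depend on $W$. Thus (i) holds with $m=1$, and $s=1$.
\end{pf}

The same lemmas give a converse to the termination of Anderson acceleration on linear problems, for general fixed-point maps.

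\begin{cor}[Entire fixed-point maps]\label{cor:AA}
Let $G$ be entire and real on $\R^n$, with $G(0)=0$ and $\det G'\not\equiv0$. Suppose undamped Anderson acceleration of depth $m$ for $y=G(y)$ reaches $0$ within $m+1$ steps, for a set of inner products and starting points of positive measure. Then $G$ is linear.
\end{cor}

\begin{pf}
Apply Lemma \ref{lem:sub} with $v(y)=y-G(y)$, $J=1$ and $\beta=1$. It gives $v'(z)z=v(z)$ on an open subset of $\R^n$, and $v$ is entire.
\end{pf}

\section{Perturbed problems}
\label{sec:pert}

Higher order terms generally destroy exact termination, but they leave a quadratic reduction of the error. In this section $F$ plays the role of the leading part of a system at a root. It is a polynomial map, not linear, whose components $F_i$ are homogeneous of degrees $d_i\ge1$ and have no common complex zero other than $0$.

\begin{lem}[Leading parts satisfy the assumptions]\label{lem:lead}
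Such a map satisfies $J\not\equiv0$ and Assumption \ref{assume}. If $\beta<1$ then $V=\R^n$, and if $\beta=1$ then $V$ is the common zero set of the linear components of $F$.
\end{lem}

\begin{pf}
Part (a) is clear. Adding terms of lower degree to each $F_i$ gives a system whose complex solution set is compact and algebraic, hence finite. So $F$ has finite fibers, and $J\not\equiv0$.

Suppose all $d_i>\beta$. By Euler's identity, a regular point with $g(y)=c$ satisfies
\[
(d_i-\beta)F_i(y)-F_i'(y)c=0,\qquad1\le i\le n.
\]
This system has finitely many solutions for each $c\in\C^n$. Hence $\det g'\not\equiv0$, and (b) holds with $V=\R^n$.

In the remaining case $\beta=1$ and some components are linear. These are independent, and $g$ maps into their zero set $V_0$. The other components, restricted to $V_0$, form a square system of the kind just treated. On $V_0$ it has the same regular points and Newton steps as $F$. Hence $V=V_0$ and (b) holds.
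\end{pf}

Let $\tilde F$ be analytic near $0$, with $\tilde F_i(y)=F_i(y)+O(\nr y^{d_i+1})$. Apply Algorithm \ref{alg:NA} to $\tilde F(Ax-\eps b)=0$ from $x_0=0$, so that the initial error is proportional to $\eps$. With $x^\ast=\eps A^{-1}b$, set
\[
\rho_k(\eps)=\nr{x_k-x^\ast}/\nr{x_0-x^\ast}.
\]

\begin{thm}[Quadratic reduction of the error]\label{thm:pert}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] If $F$ is weighted homogeneous on $V$ and $m\ge s$, then for almost every $(A,b)$, $\rho_{r+1}(\eps)=O(\eps)$, while $\rho_k(\eps)$ has a positive limit for $k\le r$.
\item[(b)] If $F$ is not weighted homogeneous on $V$, then for every $m$ and every $k\le m+1$, $\rho_k(\eps)$ has a positive limit for almost every $(A,b)$ at which the $k$th iterate for $F(Ax-b)=0$ is defined.
\end{enumerate}
\end{thm}

\begin{pf}
The map $F^\eps(y)=\diag(\eps^{-d_i})\tilde F(\eps y)$ equals $F+O(\eps)$, together with its derivatives, on bounded sets. The run for $\tilde F$ from $\eps y_0$ is $\eps$ times the run for $F^\eps$ from $y_0$. A defined step depends smoothly on the stored points and on the values and Jacobians there. So if the iterate $y_k$ for $F$ is defined, the iterate for $\tilde F$ is defined for small $\eps$ and equals $\eps y_k+O(\eps^2)$. Hence $\rho_k(\eps)=\|A^{-1}y_k\|/\|A^{-1}y_0\|+O(\eps)$, and Theorem \ref{thm:main} applies by Lemma \ref{lem:lead}.
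\end{pf}

The criterion is simple when the components of $F$ that are nonzero on $V$ have just two degrees $d<d'$. Restricting to the coordinate axes shows that any exponents must be $d$ or $d'$. A monomial that satisfies \eqref{eqn:wh} and involves variables of both kinds has degree strictly between $d$ and $d'$, and so cannot occur. Thus $F$ is weighted homogeneous on $V$ exactly when it \emph{decouples}, meaning that in some linear coordinates on $V$ the equations of the two degrees involve disjoint sets of variables.

\section{Examples}
\label{sec:examples}

The first three problems are from \cite{PS20} and keep their labels. Coordinates are denoted by $t_i$.

\subsection{Benchmark problems}

\begin{enumerate}
\item[D3.] The exponents in \eqref{eqn:D3} are $p=(2,4,4,2,2,8,8,2,12,12)$. So $s=4$, and Theorem \ref{thm:main} gives termination at step $5$, as observed in \cite{PS20}. Arbitrary multiples of monomials such as $t_1t_2^2$, $t_1t_2t_6^2$ and $t_2t_6^2t_9^6$ may be added to any of the equations. As long as $J\not\equiv0$, the Newton step is unchanged.

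\item[B3.] The Powell singular function consists of two linear equations and two squares of linear forms. For $\beta=1$, $V$ is a plane and $s=1$. Depth one therefore terminates at step $3$, which accounts for the very high terminal order reported in \cite{PS20}.

\item[D1.] This is the system $(t_1+t_1t_2+t_2^2,\ t_1^2-2t_1+t_2^2,\ t_1+t_3^2)$. After row operations, which do not affect Newton steps, its leading part is
\[
F=(t_1,\ \ t_1^2+2t_1t_2+3t_2^2,\ \ t_3^2-t_1t_2-t_2^2).
\]
For $\beta=1$, $V=\{t_1=0\}$ and $s=1$, so depth one reduces the error quadratically at step $3$. For $\beta<1$, $V=\R^3$. The two quadratic forms have no common null vector, so $F$ does not decouple, and Theorem \ref{thm:pert}(b) applies.
\end{enumerate}

\subsection{Additional problems}

\begin{enumerate}
\item[E1.] \emph{Two coupled degrees.} For $F=(t_1^2+t_2^2,\ t_2^3)$, the field $v=(t_1/2+t_2^2/(6t_1),\ t_2/3)$ is not linear, so Theorem \ref{thm:pert}(b) applies. Take $\beta=1$, $m=2$, $y_0=(1,3)$, and $W$ with $u_1^TW(u_0-u_1)=0$. Then $u_0,u_1,u_2$ are $(2,1)$, $(-7/6,2/3)$, $(67/36,4/9)$, which are affinely independent. The iterates are rational in the data, so $y_3$ is defined almost everywhere. Hence three steps of depth two gain only a constant factor, although they solve $(t_1^2,t_2^3)$ exactly.

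\item[E2.] \emph{Three coupled degrees.} The system $(t_1^2,\ t_2^3+t_1t_2t_3,\ t_3^6)$ has homogeneous components and is coupled. It is nevertheless weighted homogeneous, since $1/2+1/3+1/6=1$, and depth three solves it at step $4$.

\item[E3.] \emph{A line of roots.} Let $F=(t_1^3,\ t_2^3,\ t_1t_3-t_2^2)$, which vanishes on the $t_3$ axis. Write $y=a+c$, with $a=(t_1,t_2,t_2^2/t_1)$ and $c=(0,0,t_3-t_2^2/t_1)$. Then
\[
v(y)=\tfrac13a+\tfrac23c=\Big(\frac{t_1}3,\ \frac{t_2}3,\ \frac{2t_3}3-\frac{t_2^2}{3t_1}\Big).
\]
This field is not linear, and Assumption \ref{assume}(b) holds with $V=\R^3$. However, $v$ is linear on each plane $\spn\{a,c\}$. By Lemma \ref{lem:lin}, depth two reaches $0$ at step $3$ for almost all data.

\item[E4.] \emph{Late termination.} Let $F=(t_1,\ t_2-t_1^2)$, $\beta=1/2$ and $m=2$. Assumption \ref{assume} holds with $V=\R^2$, and $v=(t_1,\ t_2+t_1^2)$ is not linear. From the step producing $y_3$ onward the minimum in \eqref{eqn:run} is zero. So $y_3$ and $y_4$ lie on the axis $t_1=0$, where $v$ is the identity, and $y_5=0$ whenever it is defined. It is defined near the data $W=\left(\begin{smallmatrix}260&-15\\-15&1\end{smallmatrix}\right)$, $y_0=(4,0)$, for which the iterates are
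\[
(2,-8),\quad(-1,-2),\quad(0,-32/11),\quad(0,-32/5),\quad(0,0).
\]
\end{enumerate}

\subsection{Discussion}

Problem E3 shows that Assumption \ref{assume}(a) cannot be removed from Theorem \ref{thm:main}. Problem E4 shows that the bound of $m+1$ steps cannot be removed either: once history is discarded, a triangular system can be solved one block at a time. Such later termination is not classified here. Two further points are left open. The first is whether Assumption \ref{assume}(b) is needed. The second is whether termination for a single matrix $A$ already forces weighted homogeneity, which Corollary \ref{cor:special}(b) settles only for depth one.

\section{Conclusion}
\label{sec:conc}

Under Assumption \ref{assume}, the systems that Newton-Anderson solves before discarding any history are exactly those that are weighted homogeneous on the space where the iterates lie. The number of distinct exponents, and not the dimension of the system or of the null space of its Jacobian, determines the number of steps. The power system \eqref{eqn:D3} is thus the general example, up to linear changes of variables and equations and the addition of monomials of the same weighted degree. For the roots considered in Section \ref{sec:pert}, the same condition on the leading terms decides whether the first steps reduce the error quadratically or only by a constant factor.

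\end{document}
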